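# Online Execution of Local LTL Plans by a Connected Planar Team: A Tight Θ(1/ε) Ratio against Fair Executions with Range Margin ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $N$ point agents in the obstacle-free plane can carry out given local Linear Temporal Logic (LTL) plans while their communication graph of range $r$ stays connected. Agents have unit speed, service regions have radius at most $r$, and each service shares agents with boundedly many others of the same round. We give an online, polynomial-time scheme in which each agent announces only its next service. On every instance, it completes $m$ rounds in time $O((T^*+mr)/\varepsilon)$. Here $T^*$ is the time of the best fair execution that knows all plans in advance and uses range $(1-\varepsilon)r$. The constant depends neither on $N$ nor on the size of the workspace. For large teams, no fair online scheme improves on the factor $1/\varepsilon$. The main tool is a reconfiguration theorem: two labeled configurations that are connected at range $(1-\varepsilon)r$, and differ by at most $D$ for each agent, can be joined by a connected motion of duration $O((D+r)/\varepsilon)$.

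## I. Introduction

Local temporal logic tasks let each member of a robot team have its own job, such as patrolling some sites or moving loads with a partner. A limited communication range couples these jobs, since an agent that leaves for its goal may be the only link between two parts of the team. Guo, Tůmová and Dimarogonas [1] showed that all tasks can still be satisfied without a product construction. Each agent plans alone, and the agents take turns leading the team to their next goal. Their guarantee is that every service is eventually provided.

This work asks how much time connectivity really requires. Consider $N$ agents standing in a row, each working next to its own position. Bringing the team to every goal takes time $\Omega(Nr)$ per round, although $O(r)$ suffices. If the goals are very far apart, the team does have to travel together. We seek a single scheme that is close to optimal on every instance. It must change the network topology as it runs, and it must let relays leave to do their own work.

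The schemes in [1]–[3] guarantee satisfaction but give no bound relative to the optimal time. Optimal plans can be computed in a product system of size exponential in $N$ [4]. Other approaches gain efficiency by allowing the network to disconnect [5], [6].

The closest quantitative results concern colliding robots on a grid. There, reconfiguration in time proportional to the largest displacement was first obtained without connectivity [7]. Fekete et al. [8], [9] preserve connectivity, provided that both configurations are thick, that is, unions of sufficiently large squares. For thin labeled configurations they prove a slowdown of $\Omega(\sqrt N)$ [9]. We borrow from them the idea of scaffolds made of robots, and our lower bound adapts their argument for a row. The static problem of finding a nearby connected configuration is studied in [10], [11], and we use [11] as a subroutine. Comparison with an offline solution that has fewer resources goes back to [12]. Our range margin resembles the hysteresis margin of [1].

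The contributions, all for point agents in the obstacle-free plane, are as follows.

1. Any range margin $\varepsilon$ allows connected labeled reconfiguration in time $O((D+r)/\varepsilon)$, however thin the configurations are (Theorem 1).
2. For given plans with regions of radius at most $r$ and bounded overlap of cooperating groups, an online scheme completes $m$ rounds in time $O((T^*+mr)/\varepsilon)$. The benchmark $T^*$ is the time of any fair execution with range $(1-\varepsilon)r$ (Theorem 2). To our knowledge, this is the first guarantee relative to the connected optimum for this problem that is independent of the team size.
3. For $N=\Omega(\varepsilon^{-3})$, the factor $1/\varepsilon$ is optimal among fair online schemes (Theorem 3). If the benchmark need not be fair, no constant factor is achievable in polynomial time unless P = NP (Proposition 1).

Section II collects preliminaries and Section III states the problem. Section IV develops the solution. Section V gives the examples behind the lower bounds, and Section VI concludes.

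## II. Preliminaries

A satisfiable LTL formula over a set of services has a model consisting of a finite prefix and a repeated suffix, which can be found from its Büchi automaton [13]. We need nothing else about LTL.

A *configuration* $z$ assigns a point $z_i\in\mathbb R^2$ to each agent. Agents may coincide. We write $\|z-z'\|=\max_i|z_i-z'_i|$. A configuration is *$\lambda$-connected* if joining agents at distance at most $\lambda$ gives a connected graph.

A $\lambda$-connected configuration has a spanning tree with edges of length at most $\lambda$ and degrees at most 7. To obtain one, take a Euclidean minimum spanning tree of the occupied points, which has degrees at most 6, and append coinciding agents as paths.

To *fold* a connected group is to contract it by homotheties to a point. This keeps the group connected. The reverse motion is *unfolding*.

We use two published results.

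**Fact 1** ([11]). *Given pebbles on the vertices of a connected unweighted graph, consider moving them so that the occupied vertices induce a connected subgraph. Pebbles may share vertices. The smallest possible value of the largest distance moved can be approximated, together with such a movement, within an absolute constant in polynomial time.*

**Fact 2** ([14]). *Unless P = NP, no polynomial-time algorithm finds a common supersequence of a given set of strings whose length is within a constant factor of the shortest.*

## III. Problem Formulation

### A. Agent Dynamics and Network Structure

The agents obey $\dot x_i=u_i$ in $\mathbb R^2$, for $i=1,\dots,N$. As in [1], there are no obstacles or collisions, and messages reach all connected agents. We neglect communication and computation delays, and assume a common clock and coordinate frame. To make time meaningful we require $|u_i|\le1$.

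A motion has *range $\lambda$* if it is $\lambda$-connected at all times. It is *legal* if it has range $r$. We fix $0<\varepsilon\le1/2$ and assume that $x(0)$ is $(1-\varepsilon)r$-connected.

### B. Task Specifications

Agent $i$ has an LTL task $\varphi_i$ and a fixed *plan*, an infinite sequence of services satisfying $\varphi_i$. Its $k$-th service comes with a disc of radius at most $r$, centered at $p_i^k$, and a *coalition* consisting of $i$ and its helpers. The service is provided at an instant when the whole coalition is in the disc and acts. An agent performs at most one action per instant.

*Round $k$* consists of the $k$-th services of all agents. We assume that each coalition of a round intersects at most $\kappa-1$ other coalitions of that round. Without cooperation, $\kappa=1$.

An *execution* is a motion from $x(0)$ along which every agent provides its services in order. Let $s_k$ and $e_k$ be the times of the first and last services of round $k$, and put $e_0=0$.

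**Definition 1.** An execution is *$b$-fair* if $s_{k+b}\ge e_k$ for all $k$. It is *fair* if it is 1-fair. A scheme is *online* if its execution up to time $e_k$ depends only on $x(0)$, on rounds $1,\dots,k$, and on its own random choices.

Always electing the agent that has waited longest, as the urge function of [1] does, gives a fair execution.

### C. Problem Statement

**Problem 1.** Find an online scheme whose execution is legal and fair, and completes every round nearly as early as any fair execution of the same plans with range $(1-\varepsilon)r$.

## IV. Problem Solution

In each round the team moves to a connected configuration near its goals and provides the services from there. Sections IV-A to IV-C construct the first motion, and Section IV-D constructs the second.

In all proofs and lemmas we scale so that $r=1$. Constants in $O(\cdot)$ are absolute. We allow speeds $O(1)$, since a uniform slowdown restores the bound 1. Note that the reverse of a legal motion is legal.

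### A. Releasing Agents from the Network

Put $K=1+\lceil2/\varepsilon\rceil$. The margin lets the network spare one agent in $K$, and we have much freedom in choosing which.

**Lemma 1.** *Let $\mathcal T$ be a rooted spanning tree of a configuration of at least two agents, with edges of length at most $\lambda\le1-\varepsilon/2$. Its vertices can be partitioned into downward paths of at most $K$ vertices, called chains, with the following property. If $U$ meets each chain at most once, then a legal motion of duration $O(K)$ ends in a $(\lambda+\varepsilon/2)$-connected configuration in which:*

1. *every agent is within distance 3 of its initial position;*
2. *every occupied point is occupied by an agent outside $U$;*
3. *agents at distance $h$ in $\mathcal T$ are joined by at most $h+2$ hops of length at most 1 through occupied points.*

*Proof.* Mark the leaves and the vertices of depth $-1$ modulo $K$. Let each unmarked vertex select one child. The selected edges divide the vertices into chains. Each has at most $K$ vertices, and exactly its last vertex is marked.

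Let $g(t)=t$ for $t\le K-2$. For $j\ge1$ let $g(jK-2)=g(jK-1)=jK-2$, and interpolate linearly. Then $t-1\le g(t)\le t$, and the slopes of $g$ lie in $[0,K/(K-1)]$.

Regard depth as a continuous parameter along the edges. Slide every agent of depth $t$ along its path to the root, uniformly in one unit of time, to depth $g(t)$. A parent and its child stay on a common root path, at distance at most $\lambda K/(K-1)\le\lambda+\varepsilon/2$. Next move each leaf onto its parent.

Call the resulting position of an agent its *place*. Every marked agent shares its place with its parent, and the root is unmarked. Hence every place belongs to an unmarked agent.

Suppose that a chain $v_1,\dots,v_k$ meets $U$ in $v_j$. For $l=k,k-1,\dots,j+1$ in turn, move $v_l$ to the place of $v_{l-1}$. The places of $v_1,\dots,v_{k-1}$ stay occupied throughout, and they end up held by agents outside $U$. Do this in all chains at once. The three properties follow. ∎

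We call this motion *releasing $U$*.

**Lemma 2.** *Let $S\ge K$ be an integer, and let $\mathcal T$ have at least $S$ vertices.*

1. *The chains can be grouped into blocks of between $S$ and $4S$ agents, each contained in a subtree with at most $5S$ vertices.*
2. *If the degrees are at most 7, the vertices can be partitioned into subtrees, called pieces, of between $S$ and $8S$ vertices.*

*Proof.* For the first claim, contract each chain to a node. While at least $4S$ agents remain, take a lowest node whose proper descendants contain at least $S$ agents. Each of its child subtrees has fewer than $S+K\le 2S$ agents, so some of them together contain between $S$ and $3S$ agents. Remove these as a block. Adding the chosen node makes the block connected. The final remainder is the last block.

For the second claim, while at least $8S$ vertices remain, remove a lowest rooted subtree with at least $S$ vertices. It has at most $7S$ vertices. The remainder is the last piece. ∎

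### B. Crews

Fix a configuration $x$ and an integer $D\ge6$, and put
$$M=1000D,\qquad S=8MK=O(D/\varepsilon).$$

A *backbone* is a stationary 1-connected set of agents, and its positions are *backbone points*. The other agents are *free*. A free agent can walk along backbone edges. A *crew* is a group of $M$ free agents, which can also cross gaps. When a crew forms a segment, its members are spaced at most $1/2$ apart. Crossing segments are therefore connected to each other and to any agent lying on them.

Call a point *near* a set $Q$ of agents if it is within $2D$ of $x_i$ for some $i\in Q$.

**Lemma 3.** *Suppose that every $x_i$ is within $2D$ of a backbone point. Let $Q$ be contained in a tree with $O(S)$ vertices whose edges have length at most 1 in some configuration $z$ with $|z_i-x_i|\le2D$. Then a crew can travel legally, in time $O(S)$, between any two backbone points near $Q$. On the way it can collect any prescribed free agents waiting at backbone points near $Q$.*

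*Proof.* Take every $D$-th vertex $j$ of an Euler tour of the tree, and choose a backbone point $a_j$ within $2D$ of $x_j$. This gives $O(S/D)$ stops. Consecutive stops are within $9D$ of each other, and every point near $Q$ is within $9D$ of a stop.

To move between backbone points at distance at most $9D$, the crew unfolds into the segment joining them and folds into its far end. Collected agents accompany a crew member.

To collect at a stop, the crew unfolds into a horizontal base through the stop and a vertical bar crossing it, both of half-length $9D$. The bar slides along the whole base. Each prescribed agent joins the bar as it passes, and the crew then folds back with these agents.

Each operation takes time $O(D)$. ∎

Crews depend only on the backbone, so any number of them can work simultaneously.

### C. Moving between Connected Configurations

The next lemma replaces the backbone itself. Replacing many parts of a tree at once can create cycles and disconnect the rest. We avoid this by growing each piece of the new tree from its shallowest member in the old tree.

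**Lemma 4.** *Let $X,Y$ be configurations of a set $A$ with $\|X-Y\|\le2D$. Let $\mathcal T$ be a rooted spanning tree of $X$ with edges of length at most 1. Suppose that $A$ is partitioned into pieces of at most $8S$ agents, each 1-connected in $Y$. In each piece choose a head $q$ of least depth in $\mathcal T$, and suppose that a separate crew of agents outside $A$ waits at each $X_q$. Then a legal motion of duration $O(S)$ takes $A$ to $Y$ and each crew to its $Y_q$.*

*Proof.* The root is a head. For every other head, $13D$ members of its crew form a *tether*: they stay evenly spaced on the segment from the head to its $\mathcal T$-parent, as both move.

At all times, every agent of $A$ will be in one of two states.

- It is *held* if it is a head, or is connected to its head through its own piece and that piece's crew.
- It is *hanging* if its offset from its $\mathcal T$-parent is the same as in $X$.

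The construction specifies which agents are held. All the others hang, and so move rigidly with their nearest held ancestor.

As long as tethers have length at most $13D$, these states imply connectivity. Indeed, a hanging agent and a non-root head are each connected to an agent of smaller depth. Any other held agent is connected to a head of no greater depth. By induction on depth, all agents are connected to the root.

*Start.* Move every head $q$ linearly to $Y_q$, accompanied by the rest of its crew. All other agents hang.

*Phases.* In each piece, take an Euler tour from the head of a spanning tree in $Y$ with edges of length at most 1. Cut it into sections of $D$ steps, the last possibly shorter. In phase $j$, the agents first visited in the $j$-th section move to their positions in $Y$, where they remain. There are $O(S/D)$ phases.

Let $W$ be the set of agents already placed when a phase begins, including the heads. They are held, because the visited part of each tour is connected. Let $B$ be the set of agents to be placed in this phase, over all pieces. Each crew, apart from its tether, is at $Y_a$, where $a\in W$ starts its current section.

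An agent $v\in B$ is at $X_v+Y_w-X_w$, where $w$ is its nearest ancestor in $W$. It is therefore within $2D+2D+D=5D$ of its own crew.

Each crew unfolds a horizontal base of half-length $11D$ centered at $Y_a$, together with two combs. Each comb consists of vertical bars of half-length $5D$, centered on the base at the offsets $kD$ for integers $|k|\le9$. With the tether, this takes fewer than $M$ agents. For time $2D$, the positive comb moves right and the negative comb moves left, both at unit speed.

Give $v\in B$ a sign according to the parity of its number of ancestors in $B$. It hangs until it lies on its own crew's comb of that sign. At that moment it is *caught*: it becomes held and moves with the comb.

*Every $v\in B$ is caught.* Each agent of $A$ has horizontal velocity $u\in\{-1,0,1\}$ and no vertical velocity. It moves monotonically relative to the positive comb at speed $1-u$, and monotonically relative to the negative comb at speed $1+u$. Agent $v$ stays within $7D$ of $Y_a$, hence between the outermost bars. It is therefore caught by the time its travel relative to its own comb reaches $D$.

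Let $w$ be the nearest proper ancestor of $v$ in $W\cup B$. If $w\in W$, then $v$ rests until it is caught, which happens by time $D$.

If $w\in B$, then $v$ and $w$ have opposite signs, and they have equal velocities until $v$ is caught. Their speeds relative to their own combs sum to 2, so one of them is caught by time $D$. If it is $w$, then $v$ has relative speed 2 from then on, and is caught within a further $D/2$.

*End of a phase.* Each crew folds into $Y_a$ with its caught agents. It then unfolds into a copy of its current section in $Y$, carrying these agents to their destinations. Finally it folds into the last point of the section. The phase takes time $O(D)$.

Throughout, each held agent $v$ is within $10D$ of $X_v$, and hanging agents inherit this bound. Each head $q$ is within $2D$ of $X_q$. Thus tethers have length at most $12D+1\le13D$, as required.

After the last phase all agents of $A$ are at $Y$, and the crews have returned to the heads. If $Y$ is 1-connected, the tethers can now fold into their heads. We include the 1-connectedness of $Y$ among the hypotheses of the lemma; it holds in the only application below. ∎

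**Theorem 1.** *Let $x,y$ be $(1-\varepsilon)r$-connected configurations of $N$ labeled point agents in the plane, with $\|x-y\|\le D$. Then a legal motion of duration $O((D+r)/\varepsilon)$ takes $x$ to $y$.*

*Proof.* Scale to $r=1$ and round $D$ up to an integer at least 6. If $N<2S$, fold the team into $x_1$, translate it to $y_1$, and unfold. This takes time $O(S)$. Assume from now on that $N\ge2S$.

*Step 1: a set that both configurations can spare.* Take the chains of spanning trees of $x$ and $y$, and the blocks of $x$. We claim that some set $U$ contains exactly $8M$ agents of each $x$-block and at most one agent of each chain of either tree.

Consider the flow network
$$\text{source}\to x\text{-blocks}\to x\text{-chains}\to y\text{-chains}\to\text{sink}.$$
Each block is joined to its own chains, and each agent gives an arc from its $x$-chain to its $y$-chain. Source arcs have capacity $8M$, and all other arcs have capacity 1. Sending $8M/|P|\le1/K$ through every agent of each block $P$ gives a feasible flow that saturates the source. An integral maximum flow gives $U$.

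Release $U$ from $x$ and from $y$, obtaining $x'$ and $y'$. Let $A$ be the complement of $U$, and let $X,Y$ be the restrictions of $x',y'$ to $A$. Both are $(1-\varepsilon/2)$-connected, and $\|X-Y\|\le D+6\le2D$. Also $|A|\ge S$, and $|P\setminus U|\ge S/2$ for every $x$-block $P$. Fix an agent $i(P)\in P\setminus U$.

Let $\hat x$ be the configuration with $A$ at $X$ and each set $U\cap P$ at $X_{i(P)}$. Define $\hat y$ in the same way from $Y$. By Lemmas 1 and 2, the agents of $U$ can walk from $x'$ to $\hat x$ in time $O(S)$.

We will twice use a consequence of Hall's theorem. Suppose that disjoint sets of size at least $S/2$ are covered by blocks of size at most $4S$. Any $j$ of the sets meet at least $j/8$ blocks. Hence each set can be assigned a block that it meets, with no block used more than eight times.

*Step 2: from $y'$ to $\hat y$.* Walking may be too slow here, since $P$ need not be contained in a small subtree of $y$. We use a second family of crews.

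Take chains and blocks for $Y$. Each block has at least $S/K=8M$ chains, so we can release $8M$ agents from each. During this release, every agent of $U$ accompanies an agent of $A$ that shares its position. Afterwards every agent $i$ is at a backbone point within $D+6\le2D$ of $x_i$. Thus Lemma 3 applies to the blocks of both $x$ and $Y$.

The newly released agents walk together to form eight crews in each $Y$-block. Assign to each $x$-block $P$ a crew from a $Y$-block that meets $P\setminus U$. By Lemma 3, this crew travels to the position of a common member, collects $U\cap P$, leaves these agents at the position that $i(P)$ had after the release, and returns.

The new crews then walk back to their positions, and the second release is reversed, with $U\cap P$ accompanying $i(P)$. This reaches $\hat y$ in time $O(S)$.

*Step 3: from $\hat x$ to $\hat y$.* Partition a spanning tree of $Y$ with degrees at most 7 into pieces. Choose their heads from a rooted spanning tree of $X$.

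Split each set $U\cap P$ into eight crews. Assign to every piece a crew from an $x$-block that meets it. Unused crews accompany $i(P)$ throughout.

By Lemma 3 on the backbone $X$, each assigned crew reaches the head of its piece through a common member. Lemma 4 takes $A$ to the connected configuration $Y$. By Lemma 3 on the backbone $Y$, the crews return to the points $Y_{i(P)}$.

The motion $x\to x'\to\hat x\to\hat y\to y'\to y$ has duration $O(S)=O(D/\varepsilon)$. ∎

### D. Providing Services in Parallel

The goals of a round need not form a connected configuration, so Theorem 1 does not reach them directly. We flatten an $\varepsilon$-fraction of the plane onto lines, which makes the agents there dispensable as relays.

**Lemma 5.** *Let $y$ be $(1-\varepsilon)$-connected and let $D\ge1$. Consider services with disjoint coalitions, where every member is within $D$ of the center of its service. Suppose that some curve of length $\Lambda$ passes within distance $N$ of all these centers. Then a legal motion of duration $O(D/\varepsilon+\Lambda)$ provides all the services and returns to $y$. The construction does not use the curve.*

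*Proof. Case 1: the team fits in no axis-parallel square of side $100D$.*

Tile the plane by squares of side $D$. Consider a tile with midpoint $o$ that contains service centers, and call the members of these coalitions its *clients*. Measure distance from $o$ in the maximum norm. The clients are within $2D$ of $o$, and some agent is farther than $50D$.

Let $G$ be the graph of range $1-\varepsilon$ at $y$. It contains a simple path $\Gamma$ whose agents have distances in $(2D,50D]$ from $o$, starting within $3D$ and ending beyond $49D$. In particular, $\Gamma$ contains no client.

One coordinate varies by at least $46D$ along $\Gamma$. We treat the tiles for which this is the abscissa. The others are treated afterwards with the coordinates exchanged.

Let $h\le100D$ be the range of the ordinates on $\Gamma$. Let $I$ be the smallest interval containing these ordinates and $[o_2-3D,o_2+3D]$. Then $|I|\le h+6D$. The length of $\Gamma$ is at least the diagonal of its bounding box, so its number of agents satisfies
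$$|\Gamma|-1\ \ge\ \sqrt{(46D)^2+h^2}\ \ge\ h+\frac{(46D)^2}{46D+2h}\ \ge\ h+8D\ \ge\ |I|. \tag{1}$$

Put $L=\lceil110/\varepsilon\rceil$. One phase treats all tiles with a given column index modulo $L$ and a given row index modulo 110. There are $O(1/\varepsilon)$ phases. Paths and clients belonging to different tiles of a phase are disjoint and nonadjacent in $G$. A phase has three steps.

*Flatten.* Let $f:\mathbb R\to\mathbb R$ equal $o_1$ on $[o_1-55D,o_1+55D]$ for every column of the chosen residue class, and be affine in between. It moves points by at most $55D$, and its slopes lie between 0 and $L/(L-110)\le1/(1-\varepsilon)$. Move each agent's abscissa $\alpha$ linearly to $f(\alpha)$. All edges of $G$ keep length at most 1. Now $\Gamma$, the clients, and all their neighbors in $G$ lie on the vertical line through $o$.

*Spread.* Move the agents of $\Gamma$ linearly, preserving the order of their ordinates, to evenly spaced points spanning $I$. By (1), consecutive gaps stay at most 1, and the interval they span only grows. Hence $\Gamma$ stays connected, and each of its outside neighbors stays adjacent to some agent of $\Gamma$.

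*Serve.* All clients and their neighbors now have ordinates in $I$, so they belong to $\Gamma$ or are adjacent to it. The clients can therefore move freely along $I$. Move each to the ordinate of its service center. Then translate the whole team by $D/2$ to either side. Every coalition passes through its center and provides its service.

Reverse the three steps. The phase takes time $O(D)$.

*Case 2: the team fits in a square of side $100D$.*

Fold it to a point in time $O(D)$. Tile the plane by squares of side $\ell=\min(D,N/3)$. Visit the midpoints of the tiles containing service centers by traversing their minimum spanning tree twice, and finally return to $y$.

In each tile, divide the coalitions into $O(1)$ groups, each of which is a single coalition or has at most $2N/3$ agents. For a single coalition, the whole team visits its center.

For any other group, the $k\ge N/3\ge\ell$ remaining agents unfold to the midpoints of $k$ equal parts of the tile's vertical midline. At the same time, each coalition of the group unfolds to the point of this line at the ordinate of its center. A horizontal sweep provides the services. A tile thus takes time $O(\ell)$.

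If $\ell=D$, there are $O(1)$ tiles and the total time is $O(D)$. Otherwise $N<3D$. Sample the curve at intervals of length $N$. Each relevant tile midpoint is within $3N$ of one of the $O(\Lambda/N+1)$ samples, and each sample accounts for $O(1)$ tiles. Both the tree length and the time spent in tiles are then $O(\Lambda+N)=O(\Lambda+D)$. ∎

### E. Overall Algorithm

For a vector $p$ of goals, let $\mu(p)$ be the minimum of $\|z-p\|$ over all $(1-\varepsilon)$-connected configurations $z$.

**Lemma 6.** *A $(1-\varepsilon/2)$-connected configuration $y$ with $\|y-p\|=O(\mu(p)+1)$ can be computed in time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* If $p$ has diameter $d\ge2N$, then $\mu(p)\ge(d-N)/2\ge d/4$, and we put all agents at $p_1$.

Otherwise, take a grid of spacing $\varepsilon/4$ in a smallest grid-aligned box containing $p$. Join grid points at distance at most $1-\varepsilon/2$. This graph has $O(N^2/\varepsilon^2)$ vertices. Grid points at Euclidean distance $t$ have graph distance at least $t$ and at most $O(t+1)$.

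Project an optimal $z$ onto the box and round it to the grid. The result is connected in the graph and lies within $\mu(p)+1$ of $p$. Now apply Fact 1 to pebbles at the rounded goals. ∎

**Algorithm 1.** The agents broadcast their initial positions and set $y^0=x(0)$. For $k=1,2,\dots$, each agent does the following.

1. Broadcast the center and coalition of its $k$-th service.
2. Compute $y^k$ from $p^k=(p_1^k,\dots,p_N^k)$ by Lemma 6.
3. Follow its part of the motion from $y^{k-1}$ to $y^k$ given by Theorem 1.
4. Greedily color the services of the round with at most $\kappa$ colors, so that coalitions of the same color are disjoint.
5. For each color, follow its part of the motion of Lemma 5 from $y^k$.

Steps 3 and 5 use the margin $\varepsilon/2$. All agents run the same deterministic computation, so no leader is needed. Apart from Fact 1, the constructions use spanning trees, flows and polynomially many linear motions. A round therefore takes a number of real arithmetic operations polynomial in $N$ and $1/\varepsilon$.

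**Theorem 2.** *Under the assumptions of Section III, Algorithm 1 is online, legal and fair, and it satisfies every $\varphi_i$. Suppose that some $b$-fair execution of the same plans, with range $(1-\varepsilon)r$, completes round $m$ at time $T^*$. Then Algorithm 1 completes round $m$ by time*
$$\frac{C\kappa}{\varepsilon}\,(bT^*+mr),$$
*where $C$ is an absolute constant.*

*Proof.* Each round is legal and ends in finite time, so every agent follows its plan. It remains to bound the time.

Let $\xi$ be the competing execution, with times $s_k,e_k$. Put $\Delta_k=e_k-s_k$ and $\Delta_0=0$. The intervals $[s_k,e_k]$ whose indices agree modulo $b$ have disjoint interiors. Hence
$$\sum_{k\le m}\Delta_k\le bT^*. \tag{2}$$

At time $e_k$, every member of a coalition of round $k$ is within $\Delta_k+1$ of the center of that service. In particular, $\mu(p^k)\le\|\xi(e_k)-p^k\|\le\Delta_k+1$. Lemma 6 gives
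$$\|y^k-\xi(e_k)\|=O(\Delta_k+1). \tag{3}$$
This also holds for $k=0$. Since $\xi$ has speed at most 1,
$$\|y^k-y^{k-1}\|=O(\Delta_k+\Delta_{k-1}+e_k-e_{k-1}+1).$$
By Theorem 1 and (2), step 3 takes total time $O((bT^*+m)/\varepsilon)$.

By (3), Lemma 5 applies in round $k$ with $D=O(\Delta_k+1)$. The trajectory of $\xi_1$ during $[s_k,e_k]$ has length at most $\Delta_k$. It passes within $N$ of every center of the round, because $\xi$ is connected. Step 5 therefore takes time $O(\kappa(\Delta_k+1)/\varepsilon)$. Summing over $k$ with (2) completes the proof. ∎

**Remark 1.** If the consecutive regions in even one agent's plan are at least $r$ apart, then $T^*\ge(m-1)r$. For $m\ge2$, the bound is then purely multiplicative.

## V. Examples

### A. The Factor $1/\varepsilon$ Is Necessary

In the first example, a planner that knows the future prepares for all rounds at once. An online scheme must pay for each round separately.

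**Theorem 3.** *There are constants $c,C'>0$ with the following property. Let $\varepsilon$ be sufficiently small and $N\ge C'\varepsilon^{-3}$. For every legal, fair online scheme, even a randomized one, there are an instance with $\kappa=2$ and a number $m$ such that the expected time to complete round $m$ is at least*
$$\frac c\varepsilon\,(T^*+mr).$$
*Here $T^*$ is the time of a fair execution with range $(1-\varepsilon)r$.*

*Proof.* Put $\lambda=1-2\varepsilon$, $m=\lceil1/\varepsilon\rceil$ and $\ell=25\lceil\varepsilon^{-2}\rceil$. Choose $C'$ so that $N\ge(m+2)\ell$. Agent $i$ starts at $(\lambda i,0)$.

Divide the agents into consecutive *clusters* of 25, the last possibly smaller. All services of a cluster take place in the unit disc about its initial midpoint. Divide the first $(m+2)\ell$ agents into consecutive *segments* of $\ell$ agents, numbered $0,\dots,m+1$.

In round $k\le m$, draw a uniformly random ordered pair $(u,v)$ of distinct agents in each cluster of segment $k$, and let the service of $u$ require the help of $v$. All draws are independent. No other service needs help.

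*The benchmark.* Reorder all clusters at the outset so that each drawn pair is adjacent. Since $\lambda\le(1-\varepsilon)^2$, Theorem 1 does this with range $1-\varepsilon$ in time $O(1/\varepsilon)$. Each round is then completed by translating the row by 13 to either side. Thus $T^*=O(m)$ for every draw.

*The online scheme.* Rank the agents by abscissa at time $e_{k-1}$. This ranking is independent of the pairs of round $k$. Call a pair *close* if its ranks differ by at most 3. Each pair is close with probability at most $6/24$. By Markov's inequality, with probability at least $1/2$, at least $\ell/50$ pairs are not close.

Let $t=\delta/\varepsilon\ge1$, where $\delta$ is a small constant. We show that in this event $e_k-e_{k-1}>t$.

Suppose otherwise. Every agent visits its disc during $[e_{k-1},e_k]$, so it stays within $t+13$ of its starting point $(\lambda i,0)$ throughout that interval. Let $J$ be the initial span of segment $k$, extended by $t+18$ on each side. For small $\varepsilon$, the team extends beyond $J$ on both sides.

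At any time in the interval, at most $\ell+O(t)$ abscissae lie in $J$. By connectivity, the gaps between consecutive ones are at most 1, and they sum to at least $|J|-2\ge\lambda\ell$. Hence only $O(\varepsilon\ell+t)$ of these gaps are *short*, that is, smaller than $3/4$.

Sample time in steps of $1/8$, starting at $e_{k-1}$. Call an agent of segment $k$ *disturbed* if, at some sample time, its abscissa is within 3 of an endpoint of a short gap. Such an agent is at most four ranks from an endpoint of some short gap in $J$. The number of disturbed agents is therefore
$$O\big(t(\varepsilon\ell+t)\big)=O(\delta\ell)<\ell/50,$$
if $\delta$ is small enough.

Between samples, differences of abscissae change by at most $1/4$. An undisturbed agent therefore keeps its rank. If two undisturbed agents are together in a unit disc, their abscissae differed by at most $9/4$ at the preceding sample, with no short gap between them. Their ranks then differ by at most 3.

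So every pair that is not close contains a disturbed agent, a contradiction. The expected total time is at least $m\delta/(2\varepsilon)$, and some fixed draw attains this bound. ∎

**Corollary 1.** *For fixed $\kappa\ge2$ and unrestricted $N$, the best ratio to $T^*+mr$ achievable by fair online schemes is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$. If the fair benchmark may use the full range $r$, every such scheme has ratio $\Omega(N^{1/3})$.*

*Proof.* Combine Theorems 2 and 3. For the second claim, take $\varepsilon=\Theta(N^{-1/3})$ in Theorem 3. ∎

### B. The Benchmark Must Be Restricted

**Proposition 1.** *Let $T^*$ now be the infimum of the completion time of round $m$ over all executions with range $(1-\varepsilon)r$, fair or not. Unless P = NP, no polynomial-time planner always finds a legal execution of duration $O(T^*+mr)$. This holds for every fixed $\varepsilon$, even if $\kappa=1$ and all plans are known in advance.*

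*Proof.* Take nonempty strings $w_1,\dots,w_N$ over $\{1,\dots,n\}$, and let $s$ be the length of their shortest common supersequence. Start the team at the origin. For $j=1,\dots,2n$, let disc $j$ be the unit disc about $(4Nj,0)$.

Form plan $i$ from $w_i$ by replacing each letter $a$ with $n$ repetitions of the pair of discs $2a-1,2a$. Extend it by repeating its last service, and put $m=2n\max_i|w_i|\le2ns$. Moving as one point along a shortest supersequence gives $T^*+m=O(nNs)$.

Conversely, take a legal execution of duration $T$. List the discs in which services occur, in time order, merging consecutive repetitions. At each service, agent 1 is within $N$ of the center of the disc. The list therefore has at most $T/(2N)$ entries.

For each $a$, keep every $n$-th occurrence of disc $2a$ and read it as the letter $a$. Each letter $a$ of each $w_i$ spans at least $n$ occurrences of that disc, so it spans a kept one. The spans of successive letters are disjoint and ordered. We obtain a common supersequence of length at most $T/(2nN)$. A planner as in the statement would thus contradict Fact 2. ∎

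## VI. Conclusions and Future Work

For planar point agents with given plans, small service regions and bounded overlap of coalitions, one broadcast per agent per round suffices to stay within $O(1/\varepsilon)$ of every fair execution with range $(1-\varepsilon)r$, up to an additive term per round. For large teams, no fair online scheme has a better dependence on $\varepsilon$.

The constants are large and have not been optimized, and the motions within a round are synchronized and open-loop. The proofs use both the absence of obstacles and the fact that a moving segment sweeps an area. Feedback implementations, agents of positive size, obstacles and three-dimensional workspaces are not covered.

## References

[1] M. Guo, J. Tůmová and D. V. Dimarogonas. Cooperative decentralized multi-agent control under local LTL tasks and connectivity constraints. arXiv:1405.1836, 2014.

[2] M. Guo, J. Tůmová and D. V. Dimarogonas. Communication-free multi-agent control under local temporal tasks and relative-distance constraints. *IEEE Trans. Automatic Control*, 61(12), 2016.

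[3] J. Tůmová and D. V. Dimarogonas. Multi-agent planning under local LTL specifications and event-based synchronization. *Automatica*, 70, 2016.

[4] A. Ulusoy, S. L. Smith, X. C. Ding, C. Belta and D. Rus. Optimality and robustness in multi-robot path planning with temporal logic constraints. *Int. J. Robotics Research*, 32(8), 2013.

[5] Y. Kantaros, M. Guo and M. M. Zavlanos. Temporal logic task planning and intermittent connectivity control of mobile robot networks. *IEEE Trans. Automatic Control*, 64(10), 2019.

[6] X. Zhang, J. Chen, Y. Zhu, B. Luo and M. Guo. CoCoPlan: Adaptive coordination and communication for multi-robot systems in dynamic and unknown environments. arXiv:2601.10116, 2026.

[7] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. arXiv:1801.01689, 2018.

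[8] S. P. Fekete, P. Keldenich, R. Kosfeld, C. Rieck and C. Scheffer. Connected coordinated motion planning with bounded stretch. arXiv:2109.12381, 2021.

[9] S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer and A. Schmidt. Efficiently reconfiguring a connected swarm of labeled robots. arXiv:2209.11028, 2022.

[10] E. D. Demaine, M. Hajiaghayi, H. Mahini, A. S. Sayedi-Roshkhar, S. Oveisgharan and M. Zadimoghaddam. Minimizing movement. *ACM Trans. Algorithms*, 5(3), 2009.

[11] P. Berman, E. D. Demaine and M. Zadimoghaddam. O(1)-approximations for maximum movement problems. *Proc. APPROX*, 62–74, 2011.

[12] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Comm. ACM*, 28(2), 1985.

[13] C. Baier and J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[14] T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM J. Computing*, 24(5), 1122–1139, 1995.
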